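# The Limits of ART: Exact Rates for Squared Loss under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The ART pipeline of Wang, Wu and Ye combines $M+1$ fitted models by progressive exponential weighting on $n$ validation points. Its expected excess risk is $O(\log(M+1)/n)$ under sub-exponential noise. We determine how far this noise condition can be relaxed, for squared loss, equal initial weights, and a bounded regression function and bounded fits. For independent noise with any fixed distribution of finite variance, some tuning achieves this rate for all $n$ and $M$ if and only if the distribution is sub-exponential. If the noise has a bounded conditional moment of order $q\ge2$ and $M$ is at most polynomial in $n$, the worst-case excess risk of optimally tuned ART has exact order $\min\{M^{1/(q-1)}/n,\ n^{-(1-1/q)}\}$. This follows from a formula that covers every $M$ and every noise distribution satisfying a tail regularity condition. Under the moment condition, we also find the exact order when the tuning parameter is a small constant and $M$ is a power of $n$.

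## 1 Introduction

Transfer learning is most useful when primary data are scarce, and scarce data are easily dominated by a few extreme responses. A procedure that uses the primary data to decide which auxiliary sources to trust should therefore be examined under heavy-tailed noise.

Wang, Wu and Ye (2023) proposed Adaptive and Robust Transfer learning (ART). It fits one model on part of the primary data and $M$ further models with the help of auxiliary data. It then combines them on the remaining $n$ primary observations by the progressive mixture rule (Yang, 2001, 2004; Catoni, 2004). Their Theorem 1 bounds negative transfer in regression by a term of order $\log(M+1)/n$, provided that the noise is sub-exponential. This leaves open whether the condition is needed, and what ART achieves without it.

Several earlier results bear on these questions. When $E|Y|^q$ is bounded, Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009) obtained the remainder $(\log M/n)^{q/(q+2)}$ for suitably tuned progressive mixtures. Audibert showed that this rate is optimal if only that unconditional moment is controlled. To our knowledge, it is also the best available guarantee for the unmodified rule under conditional moments or independent noise. Wegkamp (2003) treated hold-out selection under moment conditions, with a leading constant larger than one. Han and Wellner (2019) showed that least squares over a rich class can have squared error of order about $n^{-(1-1/q)}$, because a narrow spike can fit the largest error. Our lower bounds build on that mechanism. Other work obtains robustness by changing the procedure (Mendelson, 2019; Moulin, Esposito and van der Hoeven, 2025; Shibukawa and Ito, 2026).

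In this work, we give matching upper and lower bounds for ART itself, with squared loss, equal initial weights and bounded functions. Among independent noise distributions of finite variance, the sub-exponential condition cannot be weakened at all. Under $q$ conditional moments, the optimally tuned rule pays $M^{1/(q-1)}/n$ until this reaches $n^{-(1-1/q)}$. The exponent $1-1/q$ exceeds $q/(q+2)$ for every $q>2$, and for fixed $M$ a bounded conditional variance already gives the rate $1/n$. The upper bounds have leading constant one and allow every candidate to be misspecified. Their main step shows that the risk saved by averaging over time pays for most of the effect of the outliers.

Section 2 describes the procedure, Section 3 states the results, and Section 4 applies them to two noise families. Section 5 concludes. All proofs of the results in Section 3 are in the Appendix.

## 2 Methodology

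We condition on the auxiliary data and on the training part of the primary data. The fitted models are then fixed functions $f_0,\ldots,f_M$, where $f_0$ uses no transfer. The validation data $Z_i=(X_i,Y_i)$, $1\le i\le n$, are i.i.d. from
$$Y=g(X)+\xi,\qquad E(\xi\mid X)=0.$$
Throughout, $n\ge2$, $M\ge1$ and $L=\log(M+1)$. With tuning parameter $\lambda>0$ and equal initial weights, ART computes
$$w_{m,t}\propto\exp\Big\{-\lambda\sum_{i\le t}(Y_i-f_m(X_i))^2\Big\},\qquad g_t=\sum_{m=0}^M w_{m,t}f_m,\qquad \tilde g=\frac1n\sum_{t=0}^{n-1}g_t, \tag{1}$$
where the weights sum to one over $m$. Writing $\|\cdot\|$ for the $L_2(P_X)$ norm, its excess risk is
$$\mathcal E=E\|\tilde g-g\|^2-\min_m\|f_m-g\|^2.$$

**Remark 1.** ART accepts an arbitrary base algorithm, including one that recognizes which auxiliary sample it receives. Hence any list of candidates can occur. An upper bound on $\mathcal E$ bounds the negative transfer relative to $f_0$, and the two quantities coincide when $f_0$ is the best candidate.

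For comparison, we also consider replacing the weights in (1) by $w_{m,0}=1/(M+1)$ and
$$w_{m,t}\propto w_{m,t-1}\,Q(r_{m,t}/29),\qquad r_{m,t}=2\{Y_t-g_{t-1}(X_t)\}h_{m,t}-\tfrac12h_{m,t}^2, \tag{2}$$
where $h_{m,t}=(f_m-g_{t-1})(X_t)$ and $Q(y)=1+y+y^2/2$. This combines the influence function of Catoni (2012) with second-order updates in the manner of Cesa-Bianchi, Mansour and Stoltz (2007) and Wintenberger (2017). It serves only as a benchmark.

## 3 Theory

The following condition is in force throughout.

**Assumption 1 (Boundedness).** Almost surely, $|g(X)|\le1$, $\max_m|f_m(X)|\le1$ and $E(\xi^2\mid X)\le1$.

This is the boundedness assumption of Wang, Wu and Ye after rescaling.

For a class $\mathcal N$ of noise distributions, let $\mathcal E^*(\lambda,\mathcal N)$ be the supremum of $\mathcal E$ over designs, regression functions, candidates and noise in $\mathcal N$. For a single distribution $\nu$, the notation $\mathcal E^*(\lambda,\nu)$ means that $\xi\sim\nu$ is independent of $X$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $M$.

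### 3.1 ART with a finite variance

For $R\in[0,\infty]$, put
$$\zeta=|\xi|\,1\{|\xi|\le R\},\qquad \tau(R)=\operatorname{ess\,sup}E(\xi^21\{|\xi|>R\}\mid X).$$
Call $(\lambda,R)$ *admissible* if, almost surely,
$$\lambda\,E\{(1+\zeta^2)e^{4\lambda\zeta}\mid X\}\le 1/100.$$

**Theorem 1.** *If $(\lambda,R)$ is admissible, then*
$$\mathcal E\le\frac{L}{\lambda n}+\frac4n+8\tau(R)\min\Big\{\frac{M+1}{n},\frac1R\Big\}.$$

The level $R$ appears only in the analysis, and ART truncates nothing. Under sub-exponential noise we may take $R=\infty$ and a small constant $\lambda$, which recovers the known rate. At the other extreme, $R=0$ is admissible for every $\lambda\le1/100$. Thus Assumption 1 alone gives $\mathcal E\le\{L/\lambda+8M+12\}/n$ for such $\lambda$.

### 3.2 ART for a given noise distribution

**Definition 1.** Let $0\le p(T)\le T^{-2}$ for $T\ge2$. Set
$$k(T)=\min\Big\{np(T),\ \frac{L}{\log\{1/(Tp(T))\}}\Big\},$$
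with $k(T)=0$ if $p(T)=0$. With the convention $\sup\emptyset=0$, define
$$\Lambda=\sup\{Tk(T):T\ge2,\ k(T)\ge1\},\qquad \rho(p)=\min\Big\{1,\frac{L+\Lambda}{n}\Big\}.$$

When $p$ is the tail of the noise, $k(T)$ measures how many outliers of size $T$ a poor candidate can exploit. The first term is the number of outliers available. The second is the number that the luckiest of $M$ spiky candidates can fit. Note that $\Lambda\le n/2$.

**Theorem 2.** *Let $\nu$ have mean zero and variance at most one, and let $p(T)=P_\nu(|\xi|\ge T)$. There is an absolute constant $c>0$ such that, for all $n$, $M$ and $\lambda>0$,*
$$\mathcal E^*(\lambda,\nu)\ge c\,\rho(p).$$
*Moreover, $\mathcal E\ge c\Lambda/n$ in an example with $f_0=g$.*

So negative transfer of order $\Lambda/n$ occurs even when the model without transfer is exactly correct.

**Remark 2.** The proof of the bound $c\Lambda/n$ uses only one property of the weights: $f_0$ receives weight at most $1/2$ whenever another candidate has smaller cumulative loss. The bound therefore also holds for data-driven $\lambda$, for hold-out selection, and for the simplified weights in Remark 1 of Wang, Wu and Ye. Since the proof bounds an expected weight, it also survives averaging over any number of random splits.

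**Assumption 2 (Tail envelope).** For some $p$ as in Definition 1 and some $K\ge1$,
$$E(\xi^21\{|\xi|\ge T\}\mid X)\le KT^2p(T)\quad\text{for all }T\ge2.$$

We say that $\nu$ has a *regular tail* if this holds with $p$ equal to its own tail. Gaussian, Weibull and log-normal tails are regular, as are Student tails with more than two degrees of freedom.

**Theorem 3.** *Under Assumption 2, ART with $\lambda=L/\{4000K(L+\Lambda)\}$ satisfies $\mathcal E\le CK\rho(p)$ for an absolute constant $C$. Consequently, for every $\nu$ as in Theorem 2 with a regular tail $p$,*
$$\inf_{\lambda>0}\mathcal E^*(\lambda,\nu)\asymp\rho(p).$$

The next result needs no regularity.

**Corollary 1.** *Let $\nu$ have mean zero and variance at most one. Then $\inf_\lambda\mathcal E^*(\lambda,\nu)\lesssim L/n$ uniformly in $n$ and $M$ if and only if $\nu$ is sub-exponential.*

### 3.3 ART under moment conditions

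For $q\ge2$, let $\mathcal N_q$ be the class of noise with $E(|\xi|^q\mid X)\le1$.

**Corollary 2.** *If $L\le n$, then, with constants depending only on $q$,*
$$\inf_{\lambda>0}\mathcal E^*(\lambda,\mathcal N_q)\asymp\min\left\{\frac{M^{1/(q-1)}}{n},\ \left[\frac1n\Big(1+\frac{L}{\log(en/L)}\Big)\right]^{1-1/q}\right\}. \tag{3}$$
*The lower bound holds with symmetric noise independent of $X$.*

The tuning in Theorem 3 depends on the tail, whereas ART is usually run with a constant $\lambda$. The next theorem gives the cost of doing so.

**Theorem 4.** *Fix $q\ge2$, $\gamma>0$ and $\lambda\in(0,1/100]$, and let $M=\lceil n^\gamma\rceil$. As $n\to\infty$,*
$$\mathcal E^*(\lambda,\mathcal N_q)\asymp\begin{cases}M^{1/(q-1)}(\log n)^{(q-2)/(q-1)}/n,&\gamma<1-1/q,\\[2pt] n^{-(1-1/q)},&\gamma\ge1-1/q.\end{cases}$$
*The lower bounds hold for every fixed $\lambda>0$.*

The logarithm arises because a different group of poor candidates can take the lead on each dyadic time scale.

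These slow rates come from the weights (1), as the benchmark shows.

**Proposition 1.** *Under Assumption 1 alone, the weights (2) give $\mathcal E\le29L/n$.*

## 4 Examples

**Example 4.1 (Student noise).** Let $\nu$ be a Student distribution with $q>2$ degrees of freedom, scaled to unit variance. Assumption 2 holds with envelope $T^{-q}$, so Theorem 3 and the calculation in Appendix A.4 give the upper bound in (3).

For the lower bound, the true tail is at least $bT^{-q}$ on $[2,\infty)$ for some $b\in(0,1]$. Put $T'=b^{1/(q-1)}T$. If $T'\ge2$, the value $k(T')$ for the true tail is at least the value $k(T)$ for the envelope. If $T'<2$, then $Tk(T)\lesssim L$. Hence (3) is the exact order for this single distribution. With three degrees of freedom and $M=n$, optimally tuned ART has worst-case excess risk of order $n^{-2/3}$, whereas (2) achieves $O(\log n/n)$.

**Example 4.2 (Weibull noise).** Let $\nu$ be symmetric, with variance at most one and tail $p(T)=\exp\{-(T/s)^\alpha\}$, where $0<\alpha<1$. Suppose $M<n$. On $[2,\infty)$ we have $\log\{1/(Tp(T))\}\asymp T^\alpha$. Thus $k(T)\ge1$ forces $T\lesssim L^{1/\alpha}$, and then $Tk(T)\lesssim LT^{1-\alpha}\lesssim L^{1/\alpha}$. Conversely, $T=sL^{1/\alpha}$ has $k(T)\ge1$ if $T\ge2$, and otherwise $L^{1/\alpha}\lesssim L$. The optimally tuned rate is therefore $L^{1/\alpha}/n$.

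## 5 Conclusion

For squared loss and independent noise of finite variance, sub-exponential tails are exactly what ART needs in order to pay only logarithmically for the number of sources. For heavier regular tails, the price is the explicit quantity $\rho(p)$, and no tuning of $\lambda$ improves its order. A change in the weight update restores the logarithmic price.

Our results concern expected risk with bounded candidates. We have not determined the exact rate for irregular tails, or for the other regression losses allowed by Wang, Wu and Ye.

## Appendix: Technical Proofs

### A.1 Proof of Theorem 1

Write $\xi=\xi'+\xi''$, where $\xi'=\xi1\{|\xi|\le R\}-E(\xi1\{|\xi|\le R\}\mid X)$. Both parts are centered given $X$, and
$$|\xi'|\le\zeta+1,\qquad E(\xi''^2\mid X)\le\tau(R)\le1,\qquad E|\xi''|\le2\tau(R)/R\ \ \text{if }R>0. \tag{4}$$

*Step 1: a bound for one update.* Fix $t\ge1$, and condition on $Z_1,\ldots,Z_{t-1}$ and $X_t$. Evaluating all functions at $X_t$, put
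$$h_m=f_m-g_{t-1},\qquad d_m=h_m(2g-g_{t-1}-f_m),\qquad v=\sum_mw_{m,t-1}h_m^2.$$
Then $|h_m|\le2$ and $|d_m|\le4|h_m|$. Also $\sum_mw_{m,t-1}h_m=0$ and $\sum_mw_{m,t-1}d_m=-v$. Define the convex function
$$\Phi_t(z)=\log\sum_mw_{m,t-1}\exp\{\lambda(2zh_m+d_m)\}.$$

At $z=\xi_t'$, the $m$th exponent is at most $\lambda|h_m|(2\zeta_t+6)$ in absolute value. We use $\log y\le y-1$, $e^y\le1+y+y^2e^{|y|}/2$ and $(\zeta+3)^2\le10(1+\zeta^2)$ to obtain
$$\Phi_t(\xi_t')\le-\lambda v+20\lambda^2v\,e^{12\lambda}(1+\zeta_t^2)e^{4\lambda\zeta_t}.$$
Admissibility forces $\lambda\le1/100$, and it shows that the conditional mean of the right side is at most $-\lambda v/2$.

Next, $2\xi_th_m+d_m=(Y_t-g_{t-1})^2-(Y_t-f_m)^2$. Therefore $\Phi_t'(\xi_t)=2\lambda(g_t-g_{t-1})(X_t)$, and convexity gives
$$\Phi_t(\xi_t)\le\Phi_t(\xi_t')+2\lambda\xi_t''(g_t-g_{t-1})(X_t).$$
The normalizing constants in (1) telescope, so for every $m$,
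$$\sum_{t=1}^n\Phi_t(\xi_t)\ge\lambda\sum_{t=1}^n\big[\{Y_t-g_{t-1}(X_t)\}^2-\{Y_t-f_m(X_t)\}^2\big]-L.$$

Let $v_t=E\sum_mw_{m,t}\|f_m-g_t\|^2$ and $J_t=E\{\xi_t''(g_t-g_{t-1})(X_t)\}$. Take expectations in the last two displays and use
$$n\|\tilde g-g\|^2=\sum_{t=0}^{n-1}\|g_t-g\|^2-\sum_{t=0}^{n-1}\|g_t-\tilde g\|^2.$$
This yields
$$n\mathcal E\le\frac L\lambda-\frac12\sum_{t=0}^{n-1}v_t-\sum_{t=0}^{n-1}E\|g_t-\tilde g\|^2+2\sum_{t=1}^nJ_t. \tag{5}$$
Since $J_t\le2E|\xi''|$, (4) and (5) prove the bound with $1/R$. It remains to prove the bound with $(M+1)/n$.

*Step 2: passing to a deterministic center.* Let $f^\circ(x)=E\tilde g(x)$. We claim that
$$\sum_{t=0}^{n-1}E\|g_t-\tilde g\|^2\ge\frac14\sum_{t=0}^{n-1}E\|g_t-f^\circ\|^2. \tag{6}$$

If $S$ is a square-integrable symmetric function of $Z_1,\ldots,Z_t$ and $r\le t$, then
$$\operatorname{Var}E(S\mid Z_1,\ldots,Z_r)\le(r/t)\operatorname{Var}S.$$
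This is classical (Hoeffding, 1948; Dembo, Kagan and Shepp, 2001). In the Hoeffding decomposition the two variances are $\sum_{j\ge1}\binom rj\sigma_j^2$ and $\sum_{j\ge1}\binom tj\sigma_j^2$, and $\binom rj\le(r/t)\binom tj$.

Apply this to $g_t(x)$, and put $s_t^2=E\|g_t-Eg_t\|^2$. For $1\le r\le t$, we get $E\langle g_r-Eg_r,g_t-Eg_t\rangle\le\sqrt{r/t}\,s_rs_t$. Now $s_0=0$ and $\sum_{r,t=1}^{n-1}(r\wedge t)/(r\vee t)=n(n-1)/2$. The Cauchy–Schwarz inequality therefore gives
$$nE\|\tilde g-f^\circ\|^2\le\frac1{\sqrt2}\sum_{t=0}^{n-1}s_t^2\le\frac1{\sqrt2}\sum_{t=0}^{n-1}E\|g_t-f^\circ\|^2.$$
Because $\sum_t\|g_t-f^\circ\|^2=\sum_t\|g_t-\tilde g\|^2+n\|\tilde g-f^\circ\|^2$ and $1-1/\sqrt2>1/4$, (6) follows.

Put $u_m=f_m-f^\circ$ and
$$D_t=E\sum_mw_{m,t}\|u_m\|^2=v_t+E\|g_t-f^\circ\|^2.$$
By (6), the two negative terms in (5) sum to at most $-\frac14\sum_{t=0}^{n-1}D_t$.

*Step 3: the outliers.* The function $g_{t-1}$ is independent of $Z_t$, and $\xi_t''$ is centered given $X_t$. Hence $J_t=E\{\xi_t''(g_t-f^\circ)(X_t)\}$. Since $g_t$ is symmetric in $Z_1,\ldots,Z_t$,
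$$J_t=\frac1tE\sum_mw_{m,t}\sum_{i\le t}\xi_i''u_m(X_i)\le\frac{D_t}8+\frac{\Omega_t}t,$$
where
$$\Omega_t=E\max_m\Big(\sum_{i\le t}\xi_i''u_m(X_i)-\frac t8\|u_m\|^2\Big)_+$$
is an offset complexity of the kind introduced by Liang, Rakhlin and Sridharan (2015). We use this bound for $t<n$, and $J_n\le2E|\xi''|\le2$ for the last term. The terms $D_t$ cancel in (5), leaving
$$n\mathcal E\le\frac L\lambda+4+2\sum_{t=1}^{n-1}\frac{\Omega_t}t. \tag{7}$$

Let $W_t$ be a random walk with $W_0=0$ whose i.i.d. increments have mean $-a<0$ and variance $s^2$. The identity of Spitzer (1956) and the inequality of Kingman (1962) state that
$$\sum_{t\ge1}\frac{E(W_t)_+}t=E\sup_{t\ge0}W_t\le\frac{s^2}{2a}. \tag{8}$$
Bound the maximum in $\Omega_t$ by the sum over $m$. Terms with $\|u_m\|=0$ vanish. For the others, apply (8) with $a=\|u_m\|^2/8$ and $s^2\le\tau(R)\|u_m\|^2$. This gives $\sum_t\Omega_t/t\le4(M+1)\tau(R)$, and (7) completes the proof. ∎

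### A.2 Proof of Theorem 2

*The term $L/n$.* This part is the standard hypercube argument (Tsybakov, 2003; Audibert, 2009). Let $d=\lfloor\log_2(M+1)\rfloor$. Give each of $d$ design points mass $\mu=\min\{1/d,1/(2n)\}$, and put the remaining mass on a point where all functions vanish. Let the candidates include all $2^d$ sign patterns on the $d$ points, and draw $g$ uniformly from these patterns.

At an unobserved point, the sign of $g$ is independent of the data, so every estimator has mean squared error at least one there. The average of $\mathcal E$ is thus at least $d\mu(1-\mu)^n\ge d\mu/2\gtrsim\min\{1,L/n\}$.

*The term $\Lambda/n$.* Fix $T\ge2$ with $k_0=k(T)\ge1$, and write $p=p(T)$. Then
$$np\ge k_0,\qquad (Tp)^{k_0}\ge\frac1{M+1},\qquad Tp\le\frac12.$$
Set
$$k=\lceil k_0/16\rceil,\qquad N=\lceil np/8\rceil,\qquad \mu=\frac{kT}{4n}.$$
These satisfy $k\le N\le np$, $\mu\le1/8$ and $N\mu\le k/8$.

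Let $X$ have $M$ independent coordinates, each equal to $\pm1$ with probability $\mu/2$ apiece and to $0$ otherwise. Take
$$g=f_0=0,\qquad f_m(x)=\beta+x_m/2\quad(1\le m\le M),\qquad \beta=(c_2kT/n)^{1/2},$$
where the absolute constant $c_2\le1/64$ is chosen below. Assumption 1 holds.

Fix $t$ with $n/4\le t\le n$. The cumulative loss of $f_m$ minus that of $f_0$ is at most
$$2n\beta^2+2\beta\Big|\sum_{i\le t}\xi_i\Big|-G_m,\qquad\text{where } G_m=\sum_{i\le t}\big(\xi_iX_{im}-\tfrac12X_{im}^2\big). \tag{9}$$

The number of $i\le t$ with $|\xi_i|\ge T$ is binomial with mean $tp\ge1/4$. By the Paley–Zygmund inequality, with probability at least $1/20$ this number is at least $tp/2$, and hence at least $N$. Condition on such a noise vector, and mark $N$ of these indices. For each $m$, consider the event that:

1. exactly $k$ marked indices have $X_{im}\ne0$, and at each of them $X_{im}$ has the sign of $\xi_i$;
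2. at most $2n\mu$ unmarked indices have $X_{im}\ne0$, and the sum of $\xi_iX_{im}$ over unmarked indices is nonnegative.

On this event, $G_m\ge kT-k/2-n\mu\ge kT/2$.

The two conditions are independent. The second has probability at least $1/4$, by Markov's inequality and the symmetry of the signs. Since $(1-\mu)^N\ge e^{-2N\mu}\ge2^{-k}$, the event has conditional probability at least
$$\frac14\binom Nk\Big(\frac\mu2\Big)^k(1-\mu)^N\ge\frac14\Big(\frac{N\mu}{4k}\Big)^k\ge\frac14\Big(\frac{Tp}{128}\Big)^k\ge\frac1{512(M+1)}.$$
For $k=1$, the last step uses $Tp\ge1/(M+1)$. For $k\ge2$, it uses $Tp/128\ge(Tp)^8$ and $8k\le k_0$.

The $M$ events are conditionally independent. Therefore
$$P\big(\max_mG_m\ge kT/2\big)\ge c_1:=(1-e^{-1/1024})/20.$$
Take $c_2=c_1/64$. Then $2n\beta^2<kT/4$, and Chebyshev's inequality gives
$$P\Big(2\beta\Big|\sum_{i\le t}\xi_i\Big|\ge\frac{kT}4\Big)\le\frac{64c_2}{kT}\le\frac{c_1}2.$$
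By (9), some candidate has strictly smaller cumulative loss than $f_0$ with probability at least $c_1/2$. In that case $w_{0,t}\le1/2$. Hence $E(1-w_{0,t})\ge c_1/4$.

At least half of the indices $0,\ldots,n-1$ are at least $n/4$. So the final weight $\bar w_0=n^{-1}\sum_{t<n}w_{0,t}$ satisfies $E(1-\bar w_0)\ge c_1/8$. Since $\int\tilde g\,dP_X=\beta(1-\bar w_0)$, Jensen's inequality yields
$$\mathcal E\ge\beta^2(c_1/8)^2\gtrsim Tk(T)/n.$$
If $\Lambda>0$, choosing $T$ with $Tk(T)\ge\Lambda/2$ finishes the proof. If $\Lambda=0$, the first part suffices. ∎

### A.3 Proof of Theorem 3

Let $a=4(L+\Lambda)$. If $a>n/2$, the trivial bound $\mathcal E\le4$ suffices. Otherwise put
$$\theta=L/a\le1/4,\qquad N=\min\{M+1,n/a\}\ge2,\qquad R=(\log N)/\theta\in[2,a].$$

For $2\le T\le R$, either $k(T)<1$ or $Tk(T)\le\Lambda$. In both cases $k(T)<a/T$. By the definition of $k(T)$,
$$Tp(T)\le\max\{a/n,e^{-\theta T}\}=e^{-\theta T}, \tag{10}$$
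where the equality holds because $e^{-\theta T}\ge1/N\ge a/n$.

We check that $(\lambda,R)$ is admissible for $\lambda=\theta/(1000K)$. Let $\varphi(z)=(1+z^2)e^{4\lambda z}$. Assumption 2 gives $P(\zeta>T\mid X)\le Kp(T)$. Moreover, $\varphi'(T)/T\le(2+5\lambda T)e^{4\lambda T}$ for $T\ge2$. By (10),
$$E\{\varphi(\zeta)\mid X\}\le\varphi(2)+K\int_0^\infty(2+5\lambda T)e^{-\theta T/2}\,dT\le6+\frac{5K}\theta.$$
After multiplication by $\lambda$, this is less than $1/100$.

At $T=R$, (10) gives $\tau(R)\le KR^2p(R)\le KR/N$. Thus
$$\tau(R)\min\{M+1,n/R\}\le\frac KN\min\{(M+1)a,n\}=Ka.$$
Theorem 1 now gives $n\mathcal E\le1008Ka+4$. The last assertion follows by combining this with Theorem 2. ∎

### A.4 Proofs of Corollaries 1 and 2

*Corollary 1.* If $\nu$ is sub-exponential, then $(\lambda,\infty)$ is admissible for a small constant $\lambda$, and Theorem 1 applies.

Conversely, suppose the rate holds. By Theorem 2, there is a constant $C$ with $\Lambda\le CL$ for all $n$ and $M$. Fix $T\ge2$ with $p(T)>0$, and choose $n\ge1/p(T)$ and $M+1=\lceil1/(Tp(T))\rceil$. Then $k(T)\ge1$, so
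$$T\le\Lambda\le C\log\frac2{Tp(T)}\le C\log\frac1{p(T)}.$$
Hence $p(T)\le e^{-T/C}$ for all $T\ge2$. ∎

*Corollary 2.* The class $\mathcal N_q$ satisfies Assumption 2 with $p(T)=T^{-q}$ and $K=1$. For each $T\ge2$, it contains the symmetric distribution on $\{0,\pm T\}$ with $P(|\xi|=T)=T^{-q}$. Theorems 2 and 3 therefore show that the rate is $\rho(p)$, with
$$k(T)=\min\Big\{nT^{-q},\frac L{(q-1)\log T}\Big\}.$$
Put $k_*=1+L/\log(en/L)$, $T_0=(M+1)^{1/(q-1)}$ and $T_1=(n/k_*)^{1/q}$. We must show that $L+\Lambda\asymp\min\{T_0,T_1k_*\}$.

We use two facts. First, $T/\log T$ is increasing on $[2,\infty)$ up to a constant factor. Second, $n/(3L)\le n/k_*\le(en/L)^2$, so $\log T_1\asymp\log(en/L)$ whenever $T_1\ge2$.

For the upper bound, $k(T)\ge1$ forces $T\le T_0$, and then $Tk(T)\lesssim LT_0/\log T_0\lesssim T_0$. For $T\ge T_1$, we have $Tk(T)\le nT^{1-q}\le T_1k_*$. For $2\le T<T_1$, we have $Tk(T)\lesssim LT_1/\log T_1\lesssim T_1k_*$. Finally, $L\lesssim T_0$, and $L\lesssim T_1k_*$ because $\log(en/L)\lesssim(n/L)^{1/q}$.

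For the lower bound, let $T=\min\{T_0,T_1\}$. If $T<2$, then $\min\{T_0,T_1k_*\}\lesssim L$. Otherwise $k(T)\ge1$. If $T=T_0$, this gives $\Lambda\ge T_0$. If $T=T_1$, then $k(T)\gtrsim k_*$ by the second fact, so $\Lambda\gtrsim T_1k_*$. ∎

### A.5 Proof of Theorem 4

*Upper bounds.* Since $(\lambda,0)$ is admissible, (7) holds with the whole noise $\xi$ in the definition of $\Omega_t$.

For any $R\ge2$, let $\theta=(\log R)/(400R)$. The pair $(\theta,R)$ is admissible, because $E\{(1+\zeta^2)e^{4\theta\zeta}\mid X\}\le2R^{1/100}$. Split $\xi=\xi'+\xi''$ at this level. Then $\Omega_t\le\Omega_t'+\Omega_t''$, where the two terms use $\xi'$ and $\xi''$, respectively, each with offset $t\|u_m\|^2/16$.

Since $|u_m|\le2$ and $\xi'$ is centered given $X$, admissibility gives
$$Ee^{\theta\xi'u_m(X)}\le1+\theta^2e^{2\theta}E\{u_m^2(X)(1+\zeta^2)e^{2\theta\zeta}\}\le e^{\theta\|u_m\|^2/16}.$$
By Jensen's inequality,
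$$\Omega_t'\le\theta^{-1}\log(M+2)\lesssim RL/\log R.$$
Since $\tau(R)\le R^{2-q}$, (4) and (8) give, respectively,
$$\Omega_t''\le4tR^{1-q},\qquad \sum_{t\ge1}\Omega_t''/t\le8(M+1)R^{2-q}.$$

Recall that $L\asymp\log n$. Choosing $R=2t^{1/q}$ separately for each $t$ yields
$$\sum_{t<n}\frac{\Omega_t}t\lesssim\sum_{t<n}t^{1/q-1}\frac{\log n}{\log(2t)}\lesssim n^{1/q}.$$
Choosing instead $R=(M/\log n)^{1/(q-1)}$ for all $t$, we have $\log R\asymp L$ and
$$\sum_{t<n}\frac{\Omega_t}t\lesssim R\log n+MR^{2-q}\asymp M^{1/(q-1)}(\log n)^{(q-2)/(q-1)}.$$
Both upper bounds now follow from (7).

*Lower bounds.* The case $\gamma\ge1-1/q$ follows from Corollary 2. Suppose $\gamma<1-1/q$, and put
$$J=\big\lfloor\log_2\big(n/M^{q/(q-1)}\big)\big\rfloor\asymp\log n,\qquad B=\lfloor M/J\rfloor,\qquad T=B^{1/(q-1)}.$$
For large $n$, we have $T\ge6$ and $(M+1)e^{-\lambda T}\le1/2$.

Let $X$ be uniform on $[0,1]$. Independently, let $\xi$ equal $\pm T$ with probability $T^{-q}/2$ apiece, and $0$ otherwise. For each level $j=1,\ldots,J$, choose $B$ intervals of length $\mu_j=2^jT/(24n)$. All these intervals can be taken disjoint, since $2^JBT\le n$.

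Let $g=-1$ and $f_0=0$. Take the indicators of the intervals as candidates, and fill any remaining places with copies of $f_0$. Then $f_0$ is a best candidate, and
$$\mathcal E=E\|\tilde g+1\|^2-1\ge2E\int_0^1\tilde g(x)\,dx. \tag{11}$$
An observation in an interval changes the cumulative loss of its indicator, relative to $f_0$, by $3-2\xi_i$.

Fix $j$ and an integer $t\in[n2^{-j},n2^{1-j})$. Since $BT^{1-q}=1$,
$$t\mu_j\le T/12,\qquad 1/24\le tB\mu_jT^{-q}\le1/12.$$
Let $U_j$ be the union of the intervals of level at most $j$. Its length is at most $2B\mu_j$. For $i\le t$, let $A_i$ be the event that:

1. $\xi_i=T$ and $X_i$ lies in an interval of level $j$;
2. no other observation among the first $t$ has nonzero noise and lies in $U_j$;
3. at most $T/3-1$ of those other observations lie in the same interval as $X_i$.

The events $A_i$ are disjoint. Given an observation $i$ satisfying the first condition, the second fails with probability at most $1/6$, by the union bound. The third fails with probability at most $1/2$, by Markov's inequality. Hence
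$$P\Big(\bigcup_{i\le t}A_i\Big)\ge\frac1{48}\cdot\frac13=\frac1{144}.$$

On this union, one candidate has relative cumulative loss at most $T-2T=-T$. All copies of $f_0$ and all candidates of level below $j$ have nonnegative relative cumulative loss. Their total weight is thus at most $(M+1)e^{-\lambda T}\le1/2$, and so $\int g_t\ge\mu_j/2$.

There are at least $n2^{-j-1}$ such values of $t$ for each $j$, and every $g_t$ is nonnegative. By (11),
$$\mathcal E\ge\frac2n\sum_{j=1}^Jn2^{-j-1}\frac{\mu_j}{288}=\frac{JT}{6912\,n}\asymp\frac{M^{1/(q-1)}(\log n)^{(q-2)/(q-1)}}n.\qquad ∎$$

### A.6 Proof of Proposition 1

Let $\eta=1/29$, and let $E_{t-1}$ denote expectation given $Z_1,\ldots,Z_{t-1}$. We can write $r_{m,t}=h_{m,t}(2\xi_t+b)$, where $|b|\le5$ and $b$ depends only on $X_t$ and the past. Thus $E_{t-1}r_{m,t}^2\le29\|f_m-g_{t-1}\|^2$. Also,
$$\sum_mw_{m,t-1}r_{m,t}=-\frac12\sum_mw_{m,t-1}h_{m,t}^2.$$
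It follows that $E_{t-1}\sum_mw_{m,t-1}Q(\eta r_{m,t})\le1$. Iterating gives $E\sum_m\prod_{t\le n}Q(\eta r_{m,t})\le M+1$. Since $Q>0$, Jensen's inequality yields $\sum_{t\le n}E\log Q(\eta r_{m,t})\le L$ for every $m$.

Because $Q(y)Q(-y)=1+y^4/4\ge1$, we have $\log Q(y)\ge-\log Q(-y)\ge y-y^2/2$. Moreover,
$$E_{t-1}r_{m,t}=\|g_{t-1}-g\|^2-\|f_m-g\|^2+\tfrac12\|f_m-g_{t-1}\|^2.$$
Therefore $E_{t-1}\log Q(\eta r_{m,t})\ge\eta\{\|g_{t-1}-g\|^2-\|f_m-g\|^2\}$. Summing over $t$ and using the convexity of the risk gives $\mathcal E\le L/(\eta n)$. ∎
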